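\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{restateinner}{\bf Theorem}
\newenvironment{restatetheorem}[1]{\renewcommand\therestateinner{#1}\restateinner}{\endrestateinner}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\gen}{\mathrm{gen}_W}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Drift and Dependence in One Step: A Short Proof of the Synergy--Drift Bound for Replay-Based Continual Learning}
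\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continual learner with replay fits its features to a few stored examples of each past task, and is then judged on the full task distributions. Gong, Zhang, Wen and Liu bounded the resulting generalization gap, at every layer of the network, by a drift term plus a dependence term. Their proof estimates the two terms separately and exposes the training examples one at a time. We prove the same bound, with the same constants, by one application of Jensen's inequality followed by Cauchy--Schwarz. The idea is to subtract the log-density of the replay centroid from the scaled loss, and to discard every task whose gap is already covered by its drift. The argument uses no filtration, no sample-by-sample chain rule and no auxiliary lemma. It needs the loss to be subgaussian only under the task distributions, and it yields a stronger task-wise inequality along the way.
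\end{abstract}

\section{Introduction}
In continual learning (CL), tasks arrive one after another, and training on a new task can destroy what was learned on the old ones \cite{mccloskey}. Replay limits the damage by keeping a few examples of every past task in the training set \cite{rebuffi,rolnick}. Since the network is fitted to these examples, its loss on them may be far from its loss on fresh data.

Gong, Zhang, Wen and Liu \cite{gong} recently gave a layer-wise account of this gap. Their main result, the Hierarchical Synergy--Drift Bound \cite[Theorem IV.1]{gong}, cuts the network at an arbitrary layer and bounds the gap by two terms. The drift term compares the population law of the features with the \emph{replay centroid}, which is the law of a stored example given the lower layers. The dependence term compares the joint law of the training features with a product law built from the centroids.

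Their proof follows the shape of the statement. It splits the gap into a drift part and a fluctuation part, and bounds the first by the Donsker--Varadhan inequality for each old task. For the second, it builds a filtration, applies a conditional Donsker--Varadhan inequality to each example, splits each resulting divergence in two, and reassembles the pieces by two chain rules. The underlying difficulty is that two reference laws are involved. The loss concentrates under the population, whereas dependence is measured against the centroid.

We reconcile the two laws inside the test function. If $q$ is the density of the centroid with respect to the population, then $e^{h-\log q}$ integrates against the centroid to at most what $e^{h}$ integrates to against the population. On the training sample, the correction $\log q$ has mean exactly equal to the drift. A single exponential inequality therefore handles both effects.

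This paper makes the following contributions:
\begin{itemize}
\item We give a short, self-contained proof of the Synergy--Drift Bound for every layer, with its original constants (Theorem~\ref{thm:main}, proved in Appendix~\ref{app:main}).
\item The proof assumes subgaussianity under the task distributions only. The earlier proof also invokes it under the centroids, which is a strictly stronger requirement (Remark~\ref{rem:example}).
\item An intermediate line of the proof bounds all task-wise gaps jointly (Proposition~\ref{prop:taskwise}).
\end{itemize}

\section{Related Work}
\subsection{Replay-based continual learning}
Wen et al.\ \cite{wen} bound the generalization gap of replay through the information that the whole hypothesis carries about the buffer and the current data. The layer-wise theorem, the replay centroid and the decoupled reference are due to Gong et al.\ \cite{gong}. Theirs is the only earlier proof of the theorem that we know of.

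\subsection{Information-theoretic analysis}
Mutual-information bounds go back to Russo and Zou \cite{russo} and Xu and Raginsky \cite{xu}. He and Goldfeld \cite{he} obtain layer-wise bounds for a single task, in which a conditional mutual information and a divergence between feature laws already appear as a sum. Our proof follows the method of Hellstr\"om and Durisi \cite[Theorem 1 and Corollary 1]{hellstrom}. They put a log-density in an exponential moment, apply Jensen's inequality, and take the free parameter proportional to the expected gap.

\subsection{Distribution mismatch and unequal sample sizes}
Wu et al.\ \cite{wu} and Masiha et al.\ \cite{masiha} treat a fixed mismatch between the training and test laws, assuming subgaussianity under the test law alone. Jose and Simeone \cite{jose} use exponential inequalities in that setting. For tasks with unequal sample sizes, Zakerinia and Lampert \cite{zakerinia} bound a sample-size-weighted sum of task discrepancies and then apply Cauchy--Schwarz; our last step is the same. What we add to these ideas is the centroid-corrected score \eqref{eq:score}, with its task-by-task truncation, which produces the exact constants of \cite{gong} in one step.

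\section{Problem Setup and Layer-wise Replay Distributions}
\textbf{Notations.} Logarithms are natural, $x_+=\max\{x,0\}$ and $[T]=\{1,\dots,T\}$. The symbol $\E$ averages over all randomness. All spaces are standard Borel, so conditional laws and their densities have jointly measurable versions. The setting below is that of \cite{gong}.

\subsection{Replay-Based Continual Learning}
Task $i\in[T]$ supplies $n$ i.i.d.\ examples $Z=(X,Y)$ from a law $\mathcal D_i$, independently of the other tasks. For each old task $i<T$, a uniformly random subset of $m$ examples is stored. Put $n_i=m$ for $i<T$ and $n_T=n$, and let $Z_{i1},\dots,Z_{in_i}$ be the available examples of task $i$, in order of arrival. The learner returns random parameters $W$. For a loss $\ell$, the gap of task $i$ and the expected generalization error are
\begin{equation}
g_i\triangleq\E\Big[\int\ell(W,z)\,\mathcal D_i(\dd z)-\frac1{n_i}\sum_{j=1}^{n_i}\ell(W,Z_{ij})\Big],
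\qquad
\gen\triangleq\sum_{i=1}^Tg_i .
\end{equation}
The effective sample size is given by $1/\Neff\triangleq\sum_i1/n_i=(T-1)/m+1/n$.

\subsection{Layer-wise Replay Distributions}
\noindent\textbf{Layer-wise representations.}
The parameters $W=(W_1,\dots,W_L)$ define a network by $a_0(x)=x$ and $a_h(x)=\phi_h(W_ha_{h-1}(x))$, and the loss compares $a_L(x)$ with the label. Fix a layer $l\in\{0,\dots,L\}$; the lists $W_{1:0}$ and $W_{L+1:L}$ are empty. The feature map $a_l$ depends only on $W_{1:l}$. Composing the upper layers with the loss gives a function $F_W$ such that $\ell(W,(x,y))=F_W(a_l(x),y)$.

\noindent\textbf{Split-layer distributions.}
We suppress $l$ in the following objects.

\emph{(i) Population law.} $P_i$ is the image of $\mathcal D_i$ under $(x,y)\mapsto(a_l(x),y)$.

\emph{(ii) Training representations.} $U_{ij}$ is the image of $Z_{ij}$ under the same map. The array $\bU=(U_{ij})$ consists of $\bU_{\mathrm{old}}$ (the rows $i<T$) and $\bU_{\mathrm{new}}$ (the row $i=T$).

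\emph{(iii) Replay centroid.} For $i<T$, let $Q_i\triangleq\frac1m\sum_{j=1}^mP_{U_{ij}|W_{1:l}}$. This is the conditional mean, given $W_{1:l}$, of the empirical law of row $i$. For the current task we set $Q_T\triangleq P_T$.

\emph{(iv) Decoupled reference.} $\widetilde Q\triangleq\bigotimes_{i=1}^TQ_i^{\otimes n_i}$.

The laws $P_i$, $Q_i$ and $\widetilde Q$ are functions of $W_{1:l}$. In \cite{gong} they are written $P_{A_l,Y|i,W_{1:l}}$, $Q_{A_l,Y|i,W_{1:l}}$ (for $i<T$) and $\widetilde Q_{\bU^{(l)}|W_{1:l}}$.

\noindent\textbf{Information quantities.}
The task drifts, their average over old tasks, and the residual coupling are
\[
K_i\triangleq\E\,\KL(Q_i\|P_i),\qquad
\mathcal K^{(l)}\triangleq\frac1{T-1}\sum_{i<T}K_i,\qquad
\mathcal C^{(l)}\triangleq\E\,\KL\big(P_{\bU|W_{1:l}}\|\widetilde Q\big).
\]
Thus $K_T=0$, and we put $\mathcal K^{(l)}=0$ if $T=1$. Stability and plasticity are $\mathcal S^{(l)}\triangleq I(\bU_{\mathrm{old}};W_{l+1:L}\mid W_{1:l})$ and $\mathcal P^{(l)}\triangleq I(\bU_{\mathrm{new}};W_{l+1:L}\mid W_{1:l})$. The interaction information is $\mathcal R^{(l)}\triangleq\mathcal S^{(l)}+\mathcal P^{(l)}-I(\bU;W_{l+1:L}\mid W_{1:l})$. Hence the total dependence is
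\begin{equation}\label{eq:J}
J\triangleq\mathcal S^{(l)}+\mathcal P^{(l)}-\mathcal R^{(l)}+\mathcal C^{(l)}
=I(\bU;W_{l+1:L}\mid W_{1:l})+\mathcal C^{(l)} .
\end{equation}
If some of the terms are infinite, the combination is read as the last expression.

\section{A One-Step Derivation of the Layer-wise Bound}
This section states the theorem, explains the proof and compares it with other routes. The complete argument is in Appendix~\ref{app:main}.

\subsection{Main Result: The Synergy--Drift Bound}
\begin{theorem}[Hierarchical Synergy--Drift Bound of \cite{gong}]\label{thm:main}
Suppose that for every fixed parameter $w$ and every task $i$, the loss $\ell(w,Z)$ is $\sigma$-subgaussian under $Z\sim\mathcal D_i$. Then, for every learner and every $l\in\{0,\dots,L\}$,
\[
|\gen|\le(T-1)\sqrt{2\sigma^2\,\mathcal K^{(l)}}
+\sqrt{\frac{2\sigma^2}{\Neff}\Big(\mathcal S^{(l)}+\mathcal P^{(l)}-\mathcal R^{(l)}+\mathcal C^{(l)}\Big)} .
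\]
\end{theorem}

The theorem is stated in \cite{gong} for empirical risk minimizers, but neither proof uses that restriction.

Our proof can be read as a budget. A gap $g_i$ costs $g_i^2/(2\sigma^2)$ units of information per example of task $i$. The drift pays for up to $K_i$ of this cost. Jensen's inequality shows that the unpaid remainders, summed over all examples, are at most $J$. Taking square roots and applying Cauchy--Schwarz gives the theorem. The budget itself is the following sharper statement.

\begin{proposition}[Task-Wise Bound]\label{prop:taskwise}
Under the hypothesis of Theorem~\ref{thm:main}, if $J$ and $\mathcal K^{(l)}$ are finite, then
\[
\sum_{i=1}^Tn_i\big(g_i^2-2\sigma^2K_i\big)_+\le2\sigma^2J .
\]
\end{proposition}

In particular, each task satisfies $|g_i|\le\sqrt{2\sigma^2(K_i+J/n_i)}$. The two boundary cases \cite[Corollaries IV.2 and IV.3]{gong} follow from the theorem by substitution.

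\begin{corollary}[Input- and Output-Layer Bounds]\label{cor:ends}
Let $S=(Z_{ij})$ be the training set. Under the hypothesis of Theorem~\ref{thm:main},
\[
|\gen|\le\sqrt{\frac{2\sigma^2}{\Neff}I(S;W)}
\qquad\text{and}\qquad
|\gen|\le(T-1)\sqrt{2\sigma^2\mathcal K^{(L)}}+\sqrt{\frac{2\sigma^2}{\Neff}\mathcal C^{(L)}} .
\]
\end{corollary}

\subsection{Comparison with Other Routes}
Table~\ref{tab:compare} lists the steps that disappear from the proof in \cite[Appendix B-A]{gong}. Our Jensen step is the elementary half of the Donsker--Varadhan formula, and we write it out in full.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs}\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & Gong et al.\ \cite{gong} & This paper\\
\midrule
Drift and fluctuation & estimated separately & estimated together\\
Inequalities of Donsker--Varadhan type & one per old task and one per example & one\\
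Filtration and step-wise reference laws & required & none\\
Chain rules over the examples & two & none\\
Subgaussianity used under & populations and centroids & populations\\
\bottomrule
\end{tabular}
\end{table}

The earlier proof also passes from subgaussianity for each fixed parameter to subgaussianity of a mixture over parameters. This fails in general for an uncentered loss \cite[Appendix C]{negrea}, although centering repairs the step. Our exponential moment is bounded with $W$ held fixed, so the question does not arise.

There are two obvious ways to shorten the earlier proof by treating the whole sample at once, as in \cite{xu}. Neither gives Theorem~\ref{thm:main}. The first uses the reference $\bigotimes_iP_i^{\otimes n_i}$ and leads to the bound $\sqrt{2\sigma^2(J+m(T-1)\mathcal K^{(l)})/\Neff}$. As $J\to0$, the coefficient of $\sqrt{2\sigma^2\mathcal K^{(l)}}$ in this expression is $\sqrt{(T-1)^2+m(T-1)/n}$, which exceeds $T-1$ whenever there is an old task. The second uses the reference $\widetilde Q$ with the uncorrected loss. It still needs a separate drift estimate, and it needs subgaussianity under the centroids. The latter does not follow from our hypothesis, even for an empirical risk minimizer.

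\begin{remark}[Subgaussianity does not pass to the centroid]\label{rem:example}
Take $T=m=2$, $l=L=1$, the constant input $X=1$, the identity activation, and the loss $(w-y)^2$ with $w\in[0,1]$. Let the labels be Bernoulli$(p)$ with $p=10^{-4}$ in task 1, and zero in task 2. For $0<p<1/2$, the Kearns--Saul inequality \cite{kearns,berend} states that a Bernoulli$(p)$ variable is $\sigma$-subgaussian with $\sigma^2=(1-2p)/\big(2\log\frac{1-p}{p}\big)$. Here $\sigma^2<1/16$. Since $(w-y)^2=w^2+(1-2w)y$ and $|1-2w|\le1$, the hypothesis of Theorem~\ref{thm:main} holds with this $\sigma$. The empirical risk minimizer is $W=(Y_{11}+Y_{12})/4$, where $Y_{11},Y_{12}$ are the stored labels. On the event $W=1/4$, the label is a fair coin under $Q_1$, so the loss has variance $1/16>\sigma^2$ under $Q_1$.
\end{remark}

\section{Limitations}
We reprove the main theorem of \cite{gong} and its two boundary cases. The Wasserstein bound, the analysis of Langevin dynamics and the experiments of that paper are outside our scope. The information quantities are unchanged, so they can still be infinite or hard to estimate. The tools are standard, and the simplification comes from the choice of test function.

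\section{Conclusion}
The drift and dependence terms of the Synergy--Drift Bound come from a single exponential inequality. Correcting the loss by the log-density of the centroid accounts for the drift, and the total dependence bounds what is left over. This proves the theorem at every layer, with concentration assumed only under the task distributions.

\appendices
\section{Prerequisite Definitions}
\begin{definition}[Subgaussian variable]
For $\sigma>0$, an integrable random variable $\xi$ is $\sigma$-subgaussian if $\E\,e^{\lambda(\xi-\E\xi)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
\end{definition}
\begin{definition}[Divergence and conditional mutual information]
We put $\KL(\mu\|\nu)=\int\log\frac{\dd\mu}{\dd\nu}\,\dd\mu$ if $\mu\ll\nu$, and $\KL(\mu\|\nu)=\infty$ otherwise. Also, $I(A;B\mid C)=\E\,\KL(P_{A|B,C}\|P_{A|C})$.
\end{definition}

\section{Omitted Proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
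\begin{restatetheorem}{\ref{thm:main}}[Restated]
If $\ell(w,Z)$ is $\sigma$-subgaussian under each $\mathcal D_i$ for every $w$, then at every layer $l$, with $J$ as in \eqref{eq:J},
\[
|\gen|\le(T-1)\sqrt{2\sigma^2\mathcal K^{(l)}}+\sqrt{2\sigma^2J/\Neff}.
\]
\end{restatetheorem}
\begin{proof}
We may assume that $J$ and all $K_i$ are finite. Then the densities
\[
q_i=\frac{\dd Q_i}{\dd P_i},\qquad
r=\frac{\dd P_{\bU|W}}{\dd\widetilde Q}
=\frac{\dd P_{\bU|W}}{\dd P_{\bU|W_{1:l}}}\cdot\frac{\dd P_{\bU|W_{1:l}}}{\dd\widetilde Q}
\]
exist, with $q_T=1$. By \eqref{eq:J} we have $\E\log r(\bU)=J$. Since $q_i$ is determined by $W_{1:l}$, the definition of the centroid gives $\E\sum_j\log q_i(U_{ij})=n_iK_i$.

Let $f_i=\int F_W\,\dd P_i-F_W$. Then $\E\sum_jf_i(U_{ij})=n_ig_i$, and by hypothesis $\int e^{\lambda f_i-\lambda^2\sigma^2/2}\,\dd P_i\le1$ for every $\lambda$ and every value of $W$. Define the number $\delta_i$ and the score $s_i$ by
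\begin{equation}\label{eq:score}
\delta_i=\Big(\frac{g_i^2}{2\sigma^2}-K_i\Big)_+,
\qquad
s_i=\begin{cases}
\dfrac{g_i}{\sigma^2}f_i-\dfrac{g_i^2}{2\sigma^2}-\log q_i,&\delta_i>0,\\[6pt]
0,&\delta_i=0.
\end{cases}
\end{equation}
In both cases $\E\sum_js_i(U_{ij})=n_i\delta_i$. In both cases also $\int e^{s_i}\,\dd Q_i\le1$: for $\delta_i>0$, the factor $1/q_i$ turns $\dd Q_i$ into $\dd P_i$ on $\{q_i>0\}$, and we take $\lambda=g_i/\sigma^2$.

Given $W$, the scores are fixed functions and $\bU$ has density $r$ with respect to the product law $\widetilde Q$. Applying Jensen's inequality and then cancelling $r$ on $\{r>0\}$, we obtain
\begin{equation}\label{eq:jensen}
\exp\Big(\sum_in_i\delta_i-J\Big)
\le\E\bigg[\frac{\prod_{i,j}e^{s_i(U_{ij})}}{r(\bU)}\bigg]
\le\E\prod_i\Big(\int e^{s_i}\,\dd Q_i\Big)^{n_i}\le1 .
\end{equation}
Thus $\sum_in_i\delta_i\le J$. Finally, $g_i^2/(2\sigma^2)\le K_i+\delta_i$ and $K_T=0$, so Cauchy--Schwarz gives
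\begin{align*}
\frac{|\gen|}{\sqrt{2\sigma^2}}
\le\sum_{i<T}\sqrt{K_i}+\sum_i\sqrt{\delta_i}
&\le\sqrt{(T-1)\sum_{i<T}K_i}+\sqrt{\sum_i\frac1{n_i}}\sqrt{\sum_in_i\delta_i}\\
&\le(T-1)\sqrt{\mathcal K^{(l)}}+\sqrt{J/\Neff}.\qedhere
\end{align*}
\end{proof}

\begin{remark}[Integrability]
The expectations above need no further assumption. Since $x\log x\ge-1/e$, finiteness of $J$ and $K_i$ makes $\log r(\bU)$ and $\log q_i(U_{ij})$ integrable. To see that $g_i$ is finite, note that $\rho(u)=r(u)\prod_{i,j}q_i(u_{ij})$ is the density of $P_{\bU|W}$ with respect to $\bigotimes_iP_i^{\otimes n_i}$. The inequality $x\le e^x$ at $x=|f_i(U_{ij})|-\log\rho(\bU)$ then gives $\E|f_i(U_{ij})|\le J+\sum_kn_kK_k+2e^{\sigma^2/2}$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:taskwise}}
\begin{proof}
Multiply the inequality $\sum_in_i\delta_i\le J$, obtained from \eqref{eq:jensen}, by $2\sigma^2$.
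\end{proof}

\subsection{Proof of Corollary~\ref{cor:ends}}
\begin{proof}
For $l=0$ we have $\bU=S$ and there is no conditioning. The stored indices are independent of the data, so $S$ has law $\bigotimes_i\mathcal D_i^{\otimes n_i}$. Hence $Q_i=P_i=\mathcal D_i$, $\mathcal K^{(0)}=\mathcal C^{(0)}=0$ and $J=I(S;W)$. For $l=L$ the list $W_{L+1:L}$ is empty, so $J=\mathcal C^{(L)}$. Substitute these values in Theorem~\ref{thm:main}.
\end{proof}

\end{document}
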